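# Identifiability of Non-linear Additive Noise Models under Unknown Measurement Error: Causal Order and Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies causal discovery when each variable is recorded once, with an additive error of unknown distribution. We consider additive noise models whose mechanisms are continuous with sublinear growth, and whose structural noise is Gaussian up to a bounded independent term. We prove that the noisy observational distribution determines all ancestral relations of every such model, even when the errors are heavy-tailed or correlated through independent factors. For Gaussian structural noise, it also determines the graph and the mechanisms, for all additive mechanisms and for an open dense set of general ones. Counterexamples show that the order can be lost under linear growth, and that the graph can be lost in exceptional bounded models.

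## 1 Introduction

Non-linear additive noise models are a standard setting in which observational data determine a causal graph (Hoyer et al., 2008; Peters et al., 2014). That guarantee concerns exact observations. Zhang et al. (2017) asked what remains identifiable under measurement error of unknown size. As far as we know, the existing answers for continuous variables require linear mechanisms, interventions, or extra information about the measurements.

**Contributions:** We answer this question for a nonparametric class of non-linear models, using observational data and one measurement per variable. Our main contributions are:

1. We prove that the causal order is identifiable for every model in the class (Theorem 1). No faithfulness, genericity, differentiability or graphical condition is needed, and the errors need not have moments. On classes with uniformly bounded parameters, the order can be estimated with exponentially small error probability (Theorem 2).
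2. For Gaussian structural noise, we identify the graph and the mechanisms under an explicit condition on the true model (Theorem 3). The condition holds for all additive mechanisms and is generic otherwise.
3. We show that sublinear growth cannot be relaxed to linear growth, and that the condition of Theorem 3 cannot be dropped (Section 5).

**High-level motivation and background:** The SCORE method of Rolland et al. (2022) orders the variables by removing leaves one at a time. A leaf is recognized because the density is exactly Gaussian in its coordinate, so the corresponding diagonal entry of the score Jacobian has zero variance. Zhu et al. (2023) work with bounded mechanisms and turn this criterion into a margin: the statistic vanishes at a leaf, and at any other node it is bounded below by a derivative of a child's mechanism. They estimate the score by denoising score matching, which fits the law of the data *after noise has been added*. This raises the question of whether a leaf margin exists for a noisy law, and whether it survives when the noise is unknown.

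The original statistic does not survive. Under independent Gaussian errors, the Jacobian entry of a leaf $j$ becomes $-1/s+\mathrm{Var}(f_j(X)\mid Y=y)/s^2$, where $s$ is the total noise variance at $j$. This generally depends on $y$. We keep the scheme of a margin followed by leaf removal, and replace the statistic by a growth rate of the Laplace transform in complex directions.

**Notations:** We write $[d]=\{1,\dots,d\}$, $|\cdot|$ for the Euclidean norm, and $\theta\cdot x=\sum_l\theta_lx_l$ without conjugation. The characteristic function of a law $\mu$ is $\hat\mu$. A bound $F(\theta)\le o(|\theta|^2)$ means that for each $\delta>0$ there is $C_\delta$ with $F(\theta)\le\delta|\theta|^2+C_\delta$ for all $\theta$. Constants $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Causal model with measurement error

A model consists of a hidden vector $X\in\mathbb R^d$ and an observed vector $Y$:

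$$X_j=f_j(X)+\epsilon_j\quad(j\in[d]),\qquad Y=X+\eta. \tag{1}$$

The variables $\epsilon_1,\dots,\epsilon_d$ and the vector $\eta$ are mutually independent. The graph $G$ has an edge $l\to j$ exactly when $f_j$ depends on $x_l$, and $G$ is required to be acyclic. A *leaf* is a node without children. A set of nodes is *ancestral* if it contains the parents of its members.

Two models are *equivalent* if they give the same law of $Y$. Objects belonging to a second model carry a tilde.

### 2.2 The leaf statistic

Let $\sigma_j^2$ be the variance of the Gaussian part of $\epsilon_j$ (Assumption 1 below), and let $\Sigma=\mathrm{diag}(\sigma_j^2)$. For $\theta\in\mathbb C^d$, define

$$M(\theta)=\mathbb E\,e^{\theta\cdot X},\qquad A(\theta)=M(\theta)\,e^{-\theta\cdot\Sigma\theta/2}.$$

**Definition 1 (Leaf statistic).** Let $\mathcal V$ be the set of $v\in(0,\infty)^d$ such that

$$\log|A(\theta)|\le\frac12\sum_l v_l(\operatorname{Im}\theta_l)^2+o(|\theta|^2)\quad\text{on }\mathbb C^d. \tag{2}$$

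The leaf statistic of node $j$ is $V_j=\inf\{v_j:v\in\mathcal V\}$.

**Definition 2 (Slopes).** A vector $g$ is an *upper slope* of a function $h$ at $x_0$ if, for some $K$ and all $x$ near $x_0$,

$$h(x)\le h(x_0)+g\cdot(x-x_0)+K|x-x_0|^2.$$

A *slope of the model* is an upper slope of some $f_k$ or $-f_k$ at some point.

A slope arising from $f_k$ is supported on the parents of $k$. For $C^2$ mechanisms, the slopes are just the vectors $\pm\nabla f_k(x)$.

## 3 Theoretical results for the causal order

Section 3.1 gives the assumptions and the margin, Section 3.2 the identifiability theorem, and Section 3.3 an error bound. The proofs are in Appendices C–E.

### 3.1 Assumptions

**Assumption 1 (Causal model).** Each $f_j$ is continuous, and $f_j(x)/|x|\to0$ as $|x|\to\infty$. Each noise has the form $\epsilon_j=\sigma_jN_j+B_j$, where $\sigma_j>0$, $N_j$ is standard normal, and $B_j$ is bounded and independent of $N_j$.

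**Remark:** This covers the bounded mechanisms and Gaussian noise of Zhu et al. (2023). It also allows non-smooth and unbounded mechanisms, and noise that is any finite Gaussian mixture with a common variance. We call a model *Gaussian* if all $B_j=0$. This term places no restriction on $\eta$.

**Assumption 2 (Measurement error).** We have $\eta=\sum_{r=1}^mZ_rw_r$ for some $m$, some non-zero vectors $w_r\in\mathbb R^d$, and some independent real random variables $Z_r$.

**Remark:** The number $m$, the vectors $w_r$ and the laws of the $Z_r$ are all arbitrary and unknown. Independent errors correspond to coordinate vectors $w_r$. Correlated Gaussian errors and shared batch effects are also included. Some restriction is necessary, because the sum of independent $X$ and $\tilde X$ is a noisy version of both.

For a non-leaf $j$, define the *margin*

$$\kappa_j=\sup\left\{\frac{\sigma_j^2g_j^2}{\sum_l\sigma_l^2g_l^2}: g\ne0\text{ is a slope of the model}\right\}.$$

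**Lemma 1.** *Under Assumption 1, $(\sigma_1^2,\dots,\sigma_d^2)\in\mathcal V$, and every $v\in\mathcal V$ and every slope $g$ satisfy*

$$\sum_l\frac{\sigma_l^4}{v_l}\,g_l^2\le\sum_l\sigma_l^2g_l^2. \tag{3}$$

*Moreover,*

$$j\text{ is a leaf}\ \Rightarrow\ V_j=0,\qquad j\text{ is not a leaf}\ \Rightarrow\ 0<\kappa_j\sigma_j^2\le V_j\le\sigma_j^2.$$

This is the counterpart of Lemma 1 of Zhu et al. (2023), with $\kappa_j\sigma_j^2$ in place of their curvature constant.

### 3.2 Identifiability of the causal order

The statistic $V_j$ is defined from the hidden variables. The next lemma shows that it depends only on the observed law.

**Lemma 2.** *If two equivalent models satisfy Assumptions 1 and 2, then $\mathcal V=\tilde{\mathcal V}$. If both are Gaussian, then $A(\theta)=e^{c\cdot\theta}\tilde A(\theta)$ for some $c\in\mathbb R^d$.*

**Theorem 1.** *Let two equivalent models satisfy Assumptions 1 and 2. Then $G$ and $\tilde G$ have the same topological orders. Equivalently, $l$ is an ancestor of $j$ in $G$ if and only if it is an ancestor of $j$ in $\tilde G$.*

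**Remark:**

**1):** The theorem has no exceptional models, and the error may be arbitrarily large relative to the signal.

**2):** The linear theory gives less. In linear non-Gaussian models with measurement error, one can in general order only certain groups of variables (Zhang et al., 2018; Dai et al., 2022). In particular, a single cause and its effect cannot be told apart there.

**Proof sketch:** The proof has three steps.

First, two equivalent models have Laplace transforms whose zeros can differ only along complex hyperplanes. Acyclicity limits how many such hyperplanes there are, so the two transforms have the same quadratic growth. This is Lemma 2.

Second, remove the Gaussian noise of a child $k$. The joint law of $k$ and its ancestors then has a support whose boundary follows the graph of $f_k$. Its characteristic function cannot have Gaussian decay near a normal to that boundary. If (3) failed, the three-lines theorem would produce exactly such decay. This gives Lemma 1.

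Third, the two lemmas identify the leaves, and we remove them inductively.

### 3.3 Error bound for the causal order

For $K\ge1$, let $\mathcal C(d,K)$ be the class of models satisfying Assumption 1 in which:

- each $f_j$ is $K$-Lipschitz, $|f_j|\le K$, $|B_j|\le K$ and $\sigma_j\in[1/K,K]$;
- the $\eta_j$ are independent with $\mathbb E|\eta_j|\le K$;
- for each edge $l\to j$, there are $x,x'\in[-K,K]^d$ that differ only in coordinate $l$ and satisfy $|f_j(x)-f_j(x')|\ge1/K$.

**Theorem 2.** *There are constants $C,c>0$, depending only on $d$ and $K$, and an estimator with the following property. For every model in $\mathcal C(d,K)$, given $n$ independent copies of $Y$, it returns all ancestral relations correctly with probability at least $1-Ce^{-cn}$.*

**Remark:** The bound is uniform over the unknown error laws. The constant $c$ comes from compactness and is not explicit.

## 4 Theoretical results for the causal graph

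Separating direct from indirect causes requires one more assumption. The proofs are in Appendix F.

**Assumption 3 (Full margin).** $\kappa_j=1$ for every non-leaf $j$.

Say that a function $h$ has a *peak* if $\max_{\overline U}h>\max_{\partial U}h$ for some non-empty bounded open set $U$.

**Lemma 3.** *Under Assumption 1, $\kappa_j=1$ whenever $j$ has a child $k$ such that either*

*(a) $f_k(x)=h_1(x_j)+h_2(x_{-j})$ for some functions $h_1,h_2$; or*

*(b) $f_k$ or $-f_k$, as a function of the parents of $k$, has a peak.*

*Among continuous sublinear functions of a given non-empty parent set, those with a peak are open and dense for the uniform distance.*

Let $X^*$ be $X$ with $\epsilon_j$ subtracted at every leaf $j$, and let $\eta^*=Y-X^*$.

**Theorem 3.** *Let two equivalent Gaussian models satisfy Assumptions 1 and 2, and let the first satisfy Assumption 3. Then $G=\tilde G$, and $\sigma_j=\tilde\sigma_j$ for every non-leaf $j$. Moreover, there is $c\in\mathbb R^d$ such that*

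$$f_j(x)=\tilde f_j(x-c)+c_j\ \text{ for all }j\text{ and }x,\qquad \eta^*\overset{d}{=}\tilde\eta^*-c.$$

**Remark:**

**1):** The competing model need not satisfy Assumption 3.

**2):** The remaining ambiguities are unavoidable. A constant can be moved between $X$ and $\eta$, and the structural noise of a leaf enters $Y$ only through $\eta^*$. The second point was noted for linear models by Zhang et al. (2017).

**3):** By Lemma 3(a), the theorem covers every causal additive model (Bühlmann et al., 2014) with continuous sublinear components.

## 5 Counterexamples

Both examples use Gaussian models with real-analytic Lipschitz mechanisms and independent Gaussian errors.

**Example 1 (Linear growth can reverse the order).** Let $\Phi:\mathbb R^2\to\mathbb R^2$ rotate $x$ through the angle $e^{-|x|^2}$. Maps of this kind are familiar from non-linear ICA (Hyvärinen and Pajunen, 1999). The map $\Phi$ preserves $\mathcal N(0,I_2)$, and its inverse rotates through the opposite angle.

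Let $(X_1,X_2)=U\sim\mathcal N(0,I_2)$ and $(X_3,X_4)=\Phi(U)+(\epsilon_3,\epsilon_4)$ with standard normal noise. Give $\eta$ the variances $(2,2,1,1)$. Then

$$Y\overset d=(U,\Phi(U))+\mathcal N(0,2I_4)\overset d=(\Phi^{-1}(U),U)+\mathcal N(0,2I_4).$$

Thus the same law arises from a model with roots $3,4$, mechanism $\Phi^{-1}$ and error variances $(1,1,2,2)$.

Each coordinate of $\Phi^{\pm1}(x)-x$ tends to zero at infinity without vanishing identically. It therefore cannot be affine along all lines parallel to a given axis. So both models have four edges, each with non-zero curvature, and every edge is reversed.

**Example 2 (Bounded mechanisms can hide an edge).** Let $X_1=\epsilon_1$, $X_2=\epsilon_2$, and

$$X_3=\tanh X_1+\epsilon_3,\qquad X_4=\tanh X_2+\epsilon_4,\qquad X_5=\tanh(X_3+2X_4-\tanh X_2)+\epsilon_5.$$

All noises and errors are standard normal, except that $\epsilon_3$ and $\eta_4$ have variance $2$. With $U=\epsilon_3+2\epsilon_4$, we have

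$$X_5=\tanh(\tanh X_1+\tanh X_2+U)+\epsilon_5.$$

The variables $\epsilon_3+\eta_3$ and $\epsilon_4+\eta_4$ are independent. Each has variance $3$ and covariance $2$ with $U$. Hence the law of $Y$ is invariant under the permutation $(1\,2)(3\,4)$.

The permuted model has the edge $1\to5$ in place of $2\to5$. The two graphs have the same ancestral relations and the same number of edges, so a preference for sparsity does not separate them.

## 6 Related Work

**Causal discovery:** Leaf removal through the score is due to Rolland et al. (2022), and the margin formulation that we adapt is due to Zhu et al. (2023). These results assume that the causal variables are observed exactly, as do those of Peters et al. (2014) and Bühlmann et al. (2014).

**Causal discovery under measurement error:** The closest results are those of Zhang et al. (2017, 2018), Dai et al. (2022) and Yang et al. (2022), all for linear mechanisms. Sethuraman and Fekri (2026) treat non-linear and cyclic models. They assume Gaussian errors and require that every node be intervened on, and they recover an interventional Markov equivalence class.

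**Deconvolution with unknown noise:** Schennach and Hu (2013) identify a regression on one mismeasured variable when the direction is given. Gassiat et al. (2022) recover a multivariate signal through the complex zeros of its Laplace transform, and our Lemma 2 builds on this idea. Their theorem needs tails lighter than Gaussian. Its extension by Hälvä et al. (2021) excludes signals with a Gaussian component. Neither applies here, since every $X_j$ has a Gaussian component. Example 2 shows that their conclusion can indeed fail in our setting, even for $X^*$.

**Analytic tools:** The differencing step in Lemma 2 comes from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). Lemma 6 is a weak form of the theorem that exterior normals of a support lie in the analytic wave front set (Hörmander, 1990, Theorem 8.5.6). We include a short proof by the standard Gaussian-window method.

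## 7 Conclusion and Limitations

For sublinear mechanisms, a leaf margin survives additive measurement error of unknown law. It determines the causal order in every model of our class. With Gaussian structural noise, it determines the graph in additive and in generic models.

Our arguments need a Gaussian component in the structural noise. Assumption 3 is sufficient for identifying the graph, but we do not characterize all exceptional models. Finally, Theorem 2 provides neither an efficient algorithm nor an explicit dependence on $d$.

## References

- P. Bühlmann, J. Peters, J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 2014.
- E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
- H. Dai, P. Spirtes, K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.
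- É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 2022.
- H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, É. Gassiat, A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- J. Kiefer, J. Wolfowitz. On the deviations of the empiric distribution function of vector chance variables. *Transactions of the AMS*, 1958.
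- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- S. Schennach, Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA*, 2013.
- M. Sethuraman, F. Fekri. RECLAIM: Cyclic causal discovery amid measurement noise. arXiv:2603.20585, 2026.
- Y. Yang, A. Ghassami, M. Nafea, N. Kiyavash, K. Zhang, I. Shpitser. Causal discovery in linear latent variable models subject to measurement error. *NeurIPS*, 2022.
- K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, C. Glymour. Causal discovery in the presence of measurement error: Identifiability conditions. arXiv:1706.03768, 2017.
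- K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, C. Glymour. Causal discovery with linear non-Gaussian models under measurement error: Structural identifiability results. *UAI*, 2018.
- Z. Zhu, F. Locatello, V. Cevher. Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*, 2023.

## Appendix introduction

Appendix A lists the classical facts that we use, and Appendix B proves three auxiliary lemmas. Appendices C and D prove Lemmas 1 and 2. Appendix E proves Theorems 1 and 2, and Appendix F proves Lemma 3 and Theorem 3.

## A More background

Besides Jensen's formula, the Borel–Carathéodory inequality and Montel's theorem, we use the following facts (Ransford, 1995; Chirka, 1989). "The strip" means $\{0\le\operatorname{Re}z\le1\}$.

**(F1) Three lines.** Let $\phi$ be entire and bounded on the strip, with $\log|\phi|\le\Lambda_a$ on $\operatorname{Re}z=a$ for $a=0,1$. Then $\log|\phi(s)|\le(1-s)\Lambda_0+s\Lambda_1$ for $s\in[0,1]$.

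**(F2) Two constants.** There is an absolute constant $\omega>0$ with the following property. If $\phi$ is entire, $|\phi|\le1$ on the strip, and $|\phi|\le\varepsilon$ on the segment $[i,2i]$, then $|\phi(1/2)|\le\varepsilon^\omega$.

**(F3) Zero sets.** Let $F,\tilde F$ be non-zero entire functions on $\mathbb C^d$. The set $\{F\tilde F=0\}$ has connected complement and is a locally finite union of irreducible hypersurfaces. Each function has a well-defined vanishing order along each of them. Near a generic point of such a hypersurface, $F/\tilde F=\gamma^ph$, where $\gamma$ is a local defining function with $\nabla\gamma\neq0$, $h$ is holomorphic and zero-free, and $p$ is the difference of the orders. If every such $p$ is non-negative, then $F/\tilde F$ is entire. Two irreducible hypersurfaces that share an open piece coincide.

**(F4) Averaging.** For entire $F\not\equiv0$, the value $\log|F(\theta)|$ is at most the mean of $\log|F|$ over any ball centered at $\theta$.

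We use the following consequence of (F4). Suppose $F(0)=1$ and $\log|F|\le\Lambda$ on the ball $\mathbb B(0,2R)\subset\mathbb C^d$. Then the negative part of $\log|F|$ has mean at most $\Lambda$ on that ball. Hence, for $|\theta|\le R$ and $0<\tau\le1$,

$$\operatorname*{mean}_{\mathbb B(\theta,\tau R)}\big(-\log|F|\big)\le(2/\tau)^{2d}\Lambda. \tag{4}$$

## B Relevant Lemmas

**Lemma 4.** *Under Assumption 1, $A$ is entire, and $|\log A(a)|\le o(|a|^2)$ on $\mathbb R^d$. Let $T$ be ancestral, and let $L\subseteq T$ be a possibly empty set of nodes with no children in $T$. Put $X'=(X_l-\sigma_lN_l\mathbf 1_{l\in L})_{l\in T}$ and $Q=\mathrm{diag}(\sigma_l^2\mathbf 1_{l\notin L})_{l\in T}$. For $\theta=a+ib$ supported on $T$,*

$$A(\theta)=e^{-\theta\cdot Q\theta/2}\,\mathbb E\,e^{\theta\cdot X'}, \tag{5}$$

$$\log|A(\theta)|\le\tfrac12\,b\cdot Qb+o(|\theta|^2). \tag{6}$$

*Proof.* Let $W=(\sigma_jN_j)_j$. Solving (1) recursively gives $X=W+F(W,B)$, where $F=f(X)+B$. Sublinearity gives $|X|\le|W|+|X|/2+C$. Applying sublinearity again, $|F(w,B)|\le\delta|w|+C_\delta$ for all $w$ and all $\delta>0$. In particular, $M$ and $A$ are entire.

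For real $a$, shifting the mean of $W$ gives

$$A(a)=\mathbb E\exp\big(a\cdot F(W+\Sigma a,B)\big).$$

The exponent has absolute value at most $\delta|W|^2+\delta(1+\|\Sigma\|)|a|^2+C_\delta|a|$. For small $\delta$, both $\mathbb Ee^{\pm\delta|W|^2}$ are finite and positive. This proves the first claim.

The variables $N_l$ with $l\in L$ are independent of $X'$, which gives (5). Taking absolute values in (5) gives $|A(a+ib)|\le e^{b\cdot Qb/2}A(a)$, and (6) follows. ∎

**Lemma 5.** *If a continuous sublinear function $h$ depends on $x_j$, then it has an upper slope $g$ with $g_j\ne0$.*

*Proof.* For $K>0$, let $h^K(z)=\max_x\{h(x)-K|x-z|^2\}$. The function $h^K(z)+K|z|^2$ is finite and convex, so $h^K$ is locally Lipschitz and differentiable almost everywhere.

At a point of differentiability $z$ with maximizer $x_z$, the gradient is $g=2K(x_z-z)$. Maximality gives

$$h(x)\le h(x_z)+g\cdot(x-x_z)+K|x-x_z|^2,$$

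so $g$ is an upper slope of $h$.

If all upper slopes had $g_j=0$, then no $h^K$ would depend on $z_j$. Since $h^K\to h$ pointwise as $K\to\infty$, neither would $h$. ∎

**Lemma 6.** *Let $\mu$ be a probability measure on a Euclidean space, let $u_0\in\operatorname{supp}\mu$, and let $\nu\ne0$. Suppose that*

$$\nu\cdot(u-u_0)\le K|u-u_0|^2$$

*for all $u\in\operatorname{supp}\mu$ near $u_0$. Then there are no constants $\rho,c,C>0$ such that $|\hat\mu(R\zeta)|\le Ce^{-cR^2}$ for all $R>0$ and all $|\zeta-\nu|\le\rho$.*

*Proof.* Suppose such constants exist. Translate so that $u_0=0$. After enlarging $K$, the inequality holds on the whole support. After rescaling $\nu$, $\rho$ and $c$, we may take $K=1/2$. Define the entire function

$$I_R(z)=\int\exp\big(Rz\,\nu\cdot u-R|u|^2/2\big)\,d\mu(u).$$

The inequality gives $|I_R|\le1$ on the strip.

For a standard normal vector $N$, we have $I_R(it)=\mathbb E\,\hat\mu(Rt\nu+\sqrt RN)$. Hence, for $t\in[1,2]$ and large $R$,

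$$|I_R(it)|\le Ce^{-cR^2}+\mathbb P(|N|>\rho\sqrt R)\le e^{-c'R}$$

with $c'>0$ independent of $R$. By (F2), $I_R(1/2)\le e^{-\omega c'R}$.

On the other hand, for every $\delta>0$,

$$I_R(1/2)\ge\mu(|u|\le\delta)\,e^{-R(|\nu|\delta+\delta^2)/2},$$

and $\mu(|u|\le\delta)>0$. For small $\delta$, these bounds contradict each other as $R\to\infty$. ∎

## C Proof of the leaf margin (Lemma 1)

Apply (6) with $T=[d]$. Taking $L=\emptyset$ gives $(\sigma_l^2)_l\in\mathcal V$, so $V_j\le\sigma_j^2$. Taking $L=\{j\}$ for a leaf $j$ gives $V_j=0$.

We now prove (3). Suppose it fails for some $v\in\mathcal V$ and some upper slope $g$ of $\pm f_k$ at $x_0$.

**A normal to the support.** Let $S$ be the set of strict ancestors of $k$. Use Lemma 4 with $T=S\cup\{k\}$ and $L=\{k\}$, and let $\mu$ be the law of $X'=(X_S,f_k(X_S)+B_k)$. Since $X_S$ has a positive density,

$$\operatorname{supp}\mu=\{(x,f_k(x)+y):x\in\mathbb R^S,\ y\in\operatorname{supp}B_k\}.$$

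Regard $x_0$ and $g$ as vectors in $\mathbb R^S$.

- For a slope of $f_k$, take $u_0=(x_0,f_k(x_0)+\max\operatorname{supp}B_k)$ and $\nu=(-g,1)$.
- For a slope of $-f_k$, take $u_0=(x_0,f_k(x_0)+\min\operatorname{supp}B_k)$ and $\nu=(-g,-1)$.

In both cases the hypothesis of Lemma 6 holds. By (5),

$$\hat\mu(\zeta)=A(i\zeta)\,e^{-\zeta\cdot Q\zeta/2},\qquad\zeta\in\mathbb R^T. \tag{7}$$

**A convex combination.** Put $D=\mathrm{diag}(v_l)_{l\in T}$ and $q=D^{-1}Q\nu$. For $s\in[0,1)$ and $\zeta\in\mathbb R^T$, let $p=(\zeta-sq)/(1-s)$, so that $\zeta=(1-s)p+sq$. Define

$$J(s,\zeta)=(1-s)\,p\cdot Qp+s\,q\cdot Dq-\zeta\cdot Q\zeta.$$

Then $J(0,\nu)=0$. Because (3) fails,

$$\partial_sJ(0,\nu)=\nu\cdot Q\nu-2\nu\cdot Qq+q\cdot Dq=\sum_l\sigma_l^2g_l^2-\sum_l\frac{\sigma_l^4}{v_l}g_l^2<0.$$

We can therefore fix $s\in(0,1)$ and $\rho,c>0$ such that $J(s,\zeta)\le-4c$ whenever $|\zeta-\nu|\le\rho$.

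**Interpolation.** For such $\zeta$ and $R>0$, let $\theta(z)=iR\big((1-z)p+zq\big)$. On the strip,

$$\operatorname{Im}\theta(z)=R\big((1-\operatorname{Re}z)p+(\operatorname{Re}z)q\big),\qquad|\theta(z)|^2\le K_1R^2\big(1+(\operatorname{Im}z)^2\big),$$

where $K_1$ does not depend on $\zeta$ or $R$. Put $\delta=c/(2K_1)$ and

$$\phi(z)=A(\theta(z))\,e^{\delta K_1R^2z^2}.$$

On the strip we have $\delta|\theta(z)|^2+\delta K_1R^2\operatorname{Re}(z^2)\le cR^2$. Hence (6) shows that $\phi$ is bounded there. Using (6) on the left edge and (2) on the right edge gives

$$\log|\phi|\le\tfrac12R^2\,p\cdot Qp+cR^2+C_\delta\quad\text{on }\operatorname{Re}z=0,$$

$$\log|\phi|\le\tfrac12R^2\,q\cdot Dq+cR^2+C_\delta\quad\text{on }\operatorname{Re}z=1.$$

Since $|A(iR\zeta)|\le|\phi(s)|$, (F1) and (7) yield

$$\log|\hat\mu(R\zeta)|\le\tfrac12R^2J(s,\zeta)+cR^2+C_\delta\le-cR^2+C_\delta.$$

This contradicts Lemma 6 and proves (3).

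**Putting things together.** Let $j$ be a non-leaf. Keeping only the $j$-th term on the left of (3) gives $v_j\ge\kappa_j\sigma_j^2$ for all $v\in\mathcal V$. Lemma 5, applied to the mechanism of a child of $j$, gives $\kappa_j>0$. ∎

## D Proof of the invariance under measurement error (Lemma 2)

Let $w_1,\dots,w_m$ list the vectors of Assumption 2 for both models together. We may assume $m\ge1$. Put $H=M/\tilde M$.

**Step 1: the zeros differ only along hyperplanes.** Near the origin, every characteristic function is non-zero and has a continuous logarithm vanishing at $0$. Equivalence therefore gives

$$\log H(i\xi)=\sum_r\psi_r(w_r\cdot\xi)$$

for small real $\xi$, with continuous functions $\psi_r$.

Choose any real vectors $u_r\perp w_r$. Successive finite differences along small multiples of $u_1,\dots,u_m$ annihilate the right side. Letting the steps tend to zero and continuing analytically, we obtain

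$$\partial_{u_m}\cdots\partial_{u_2}\big(\partial_{u_1}H/H\big)=0\quad\text{on }\{M\tilde M\ne0\}. \tag{8}$$

Let $\Gamma$ be an irreducible hypersurface along which the orders of $M$ and $\tilde M$ differ. Write $H=\gamma^ph$ locally as in (F3), with $p\ne0$. The left side of (8), multiplied by $\gamma^m$, extends holomorphically across $\Gamma$. Its value on $\Gamma$ is

$$(-1)^{m-1}(m-1)!\;p\prod_r\partial_{u_r}\gamma.$$

This product therefore vanishes for every choice of the $u_r$. It follows that at each point of this piece of $\Gamma$, we have $\nabla\gamma\in\mathbb Cw_r$ for some $r$. Otherwise each $u_r$ could be chosen to make its factor non-zero.

These $m$ closed conditions cover the piece, so one of them holds on a non-empty open part of it. There $w_r\cdot\theta$ has zero derivative along $\Gamma$ and is locally constant. By (F3), $\Gamma=\{w_r\cdot\theta=\lambda\}$ for some $\lambda\in\mathbb C$.

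**Step 2: acyclicity limits these hyperplanes.** For this step, label the nodes in a topological order of $G$. Let $j(r)$ be the first index at which $w_r$ is non-zero. Define

$$\chi_j(t)=\mathbb Ee^{tB_j},\qquad\beta(\theta)=\prod_{r=1}^m\chi_{j(r)}\!\left(\frac{w_r\cdot\theta}{w_{r,j(r)}}\right).$$

Since the $B_j$ are bounded,

$$\beta(0)=1,\qquad|\beta(\theta)|\le e^{C|\theta|}\ \text{ on }\mathbb C^d,\qquad\beta(a)\ge e^{-C|a|}\ \text{ on }\mathbb R^d. \tag{9}$$

Fix $\Gamma=\{w_r\cdot\theta=\lambda\}$ and put $j=j(r)$. For $\xi\in\mathbb R^{j-1}$, the line $\theta(t)=(i\xi,t,0,\dots,0)$ meets $\Gamma$ at $t_0=\lambda/w_{r,j}$. On this line,

$$M(\theta(t))=e^{\sigma_j^2t^2/2}\,\chi_j(t)\;\mathbb E\big[e^{i\xi\cdot X_{<j}}\,e^{tf_j(X_{<j})}\big].$$

At $t=t_0$, the last factor is the Fourier transform of an integrable function that vanishes nowhere. It is therefore non-zero for some $\xi$. (For $j=1$ it is a non-zero constant.) Thus the order of $M$ along $\Gamma$ is at most the order of $\chi_j$ at $t_0$, which is at most the order of $\beta$ along $\Gamma$.

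Define $\tilde\beta$ in the same way from the second model. By Step 1 and (F3), both

$$\Psi=A\tilde\beta/\tilde A\qquad\text{and}\qquad\tilde\Psi=\tilde A\beta/A$$

are entire, and $\Psi\tilde\Psi=\beta\tilde\beta$.

**Step 3: the quotient has subquadratic growth.** We claim that

$$\log|\Psi(\theta)|\le o(|\theta|^2)\quad\text{on }\mathbb C^d. \tag{10}$$

By Lemma 4 and (9), $\Psi$ is positive on $\mathbb R^d$, with $|\log\Psi(a)|\le o(|a|^2)$ there. We also have the crude bound $\log|\Psi(\theta)|\le C(1+|\theta|^2)$. To see this, apply (F4) to $\Psi$, bound $A$ and $\tilde\beta$ by (6) and (9), and apply (4) to $\tilde A$ with $\tau=1$.

Take any sequence $\theta_n=a_n+ib_n$ with $R_n=|\theta_n|\to\infty$, and put $\Psi_n(t)=\Psi(a_n+tb_n)$. This function divides $t\mapsto(\beta\tilde\beta)(a_n+tb_n)$. By (9) and Jensen's formula on $|t|\le4$, it has $O(R_n)$ zeros in $|t|<2$, counted with multiplicity. These zeros are non-real and occur in conjugate pairs.

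Let $P_n(t)$ be the product of the Blaschke factors $2(t-z)/(4-\bar zt)$ over these zeros $z$. It is positive on $(-2,2)$, has modulus at most one in the disc, and has modulus one on $|t|=2$. So on $|t|<2$ we can write

$$\Psi_n=P_n\,e^{\ell_n},$$

where $\ell_n$ is holomorphic and real on $(-2,2)$.

The maximum principle gives $\operatorname{Re}\ell_n\le CR_n^2$. Also, $\ell_n(0)\ge\log\Psi(a_n)\ge-CR_n^2$. By the Borel–Carathéodory inequality, the functions $\ell_n/R_n^2$ are locally uniformly bounded on the disc.

On $[-1,1]$, each Blaschke factor has modulus between $|t-z|/3$ and $1$. The absolute value of its log-modulus therefore has integral bounded by an absolute constant. Hence

$$\int_{-1}^1|\ell_n(t)|\,dt\le o(R_n^2)+O(R_n).$$

Every subsequential limit of $\ell_n/R_n^2$ thus vanishes on $[-1,1]$, and so on the whole disc. By Montel's theorem, $\ell_n(i)/R_n^2\to0$. Since $\log|\Psi(\theta_n)|\le\operatorname{Re}\ell_n(i)$, this proves (10).

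**Putting things together.** Let $v\in\tilde{\mathcal V}$, $\tau\in(0,1)$ and $R=|\theta|$. Average the identity

$$\log|A|=\log|\tilde A|+\log|\Psi|-\log|\tilde\beta|$$

over $\mathbb B(\theta,\tau R)$. Use (F4) on the left. On the right, use (2), then (10), then (4) together with (9). This gives

$$\log|A(\theta)|\le\frac12\sum_lv_l(\operatorname{Im}\theta_l)^2+C\tau R^2+o(R^2)+C_\tau R,$$

with $C$ independent of $\tau$. Since $\tau$ is arbitrary, $v\in\mathcal V$. By symmetry, $\mathcal V=\tilde{\mathcal V}$.

If both models are Gaussian, then $\beta=\tilde\beta=1$. So $\Psi=A/\tilde A$ has no zeros, and $\Psi=e^\ell$ with $\ell$ entire, real on $\mathbb R^d$, and $\ell(0)=0$. By (10) and the Borel–Carathéodory inequality on lines through the origin, all Taylor terms of $\ell$ of degree at least two vanish. Hence $\ell(\theta)=c\cdot\theta$ with $c\in\mathbb R^d$. ∎

## E Proofs for the causal order (Theorems 1 and 2)

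*Proof of Theorem 1.* We use induction on $d$, the case $d=1$ being trivial. Lemma 2 gives $V_j=\tilde V_j$ for all $j$. By Lemma 1, the two graphs have the same leaves.

Delete any leaf $j$. No remaining mechanism depends on $x_j$, so Assumption 1 is preserved. Assumption 2 is preserved by deleting coordinate $j$ of each $w_r$ and discarding zero vectors. The two reduced models give the same law of $Y_{-j}$, so they have the same topological orders.

The topological orders of a graph are exactly those obtained by appending a leaf $j$ to a topological order of the graph without $j$. Hence $G$ and $\tilde G$ have the same orders. Finally, $l$ is an ancestor of $j$ exactly when $l$ precedes $j$ in all of them. ∎

*Proof of Theorem 2.* For each ancestral relation $\prec$ that occurs in $\mathcal C(d,K)$, let $\mathcal F_\prec$ be the set of distribution functions of $Y$ arising from models in the class with that relation. We claim that distinct relations give sets at positive uniform distance.

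Otherwise there are two sequences of models, with two fixed distinct relations, whose distribution functions approach each other uniformly. By the Arzelà–Ascoli and Prokhorov theorems, we may pass to subsequences along which:

- the graphs are constant;
- the mechanisms converge locally uniformly;
- the $\sigma_j$ and the pairs $x,x'$ witnessing the edges converge;
- the laws of the $B_j$ and $\eta_j$ converge weakly.

The two limit models satisfy Assumptions 1 and 2. They keep their graphs, because absent edges remain absent and witnessed edges remain witnessed.

By Skorokhod's representation and the recursion (1), the laws of $Y$ converge weakly to those of the limit models. The limit laws have densities, so the distribution functions converge pointwise. The two limit models are therefore equivalent, which contradicts Theorem 1.

Let $\Delta>0$ be a lower bound for these finitely many distances. Return a relation $\prec$ that minimizes the uniform distance from the empirical distribution function $F_n$ to $\mathcal F_\prec$. This is correct whenever $\|F_n-F\|_\infty<\Delta/2$, where $F$ is the true distribution function. Kiefer and Wolfowitz (1958) proved that

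$$\mathbb P(\|F_n-F\|_\infty>t)\le C_d\,e^{-c_dnt^2}$$

for all $F$, $n$ and $t>0$, with positive constants depending only on $d$. Taking $t=\Delta/3$ completes the proof. ∎

## F Proofs for the causal graph (Lemma 3 and Theorem 3)

*Proof of Lemma 3.* (a) Up to constants, $h_1$ and $h_2$ are restrictions of $f_k$, so they are continuous and sublinear. By Lemma 5, $h_1$ has an upper slope $\alpha\ne0$. For $\delta>0$, the function $h_2(x)-\delta\sqrt{1+|x|^2}$ attains its maximum. At a maximizer, $h_2$ has an upper slope $g'$ with $|g'|\le\delta$. Then $(\alpha,g')$ is an upper slope of $f_k$, and letting $\delta\to0$ gives $\kappa_j=1$.

(b) Let $h=\pm f_k$ have a peak on $U$. For small $\delta>0$, the maximum of $h(x)-\delta x_j$ over $\overline U$ is attained in $U$. At that point, $\delta$ times the $j$-th coordinate vector is an upper slope of $h$. Hence $\kappa_j=1$.

Having a peak is an open condition, since it is a strict inequality between maxima. For density, fix $h$ and $\delta>0$, and choose a closed ball around a point $x_0$ on which $|h-h(x_0)|<\delta$. Adding a tent function of height $2\delta$, centered at $x_0$ and supported on that ball, creates a peak. ∎

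*Proof of Theorem 3.* By Theorem 1, the models have the same leaves and the same topological orders.

**The variances.** For a non-leaf $j$, Assumption 3 and Lemmas 1 and 2 give

$$\sigma_j^2=V_j=\tilde V_j\le\tilde\sigma_j^2.$$

We also have $(\sigma_l^2)_l\in\mathcal V=\tilde{\mathcal V}$. Applying (3) to the second model with this vector gives

$$\sum_l\tilde\sigma_l^2\left(\frac{\tilde\sigma_l^2}{\sigma_l^2}-1\right)g_l^2\le0$$

for each of its slopes $g$. Slopes are supported on non-leaves, so every term is non-negative and must vanish. By Lemma 5, each non-leaf $j$ has such a slope with $g_j\ne0$. Therefore $\tilde\sigma_j=\sigma_j$.

**The mechanisms.** Apply (5) with $T=[d]$ and $L$ the set of all leaves, so that $X'=X^*$. The matrix $Q$ is now the same in both models. Lemma 2 then gives $X^*\overset d=\tilde X^*+c$.

Choose a common topological order with the leaves last, and let $S_j$ be the set of non-leaves preceding $j$. In both models, $S_j$ is ancestral and contains the parents of $j$. The vector $X^*_{S_j}=X_{S_j}$ has a positive density, and

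$$\mathbb E[X_j^*\mid X^*_{S_j}=x]=f_j(x).$$

The same holds in the second model. So $f_j(x)=\tilde f_j(x-c)+c_j$ almost everywhere, and everywhere by continuity. In particular, $f_j$ and $\tilde f_j$ depend on the same coordinates, and $G=\tilde G$.

**The errors.** In each model, $Y$ is the sum of the independent vectors $X^*$ and $\eta^*$. The characteristic function of $X^*$ is analytic, so it is non-zero on a dense set. Cancelling it there and using continuity gives $\eta^*\overset d=\tilde\eta^*-c$. ∎
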